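\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\g}{\mathfrak g}
\newcommand{\Err}{\mathcal E_T}
\newcommand{\tG}{\widetilde{\mathsf G}}
\newcommand{\tH}{\widetilde{\mathsf H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Minimax Tracking under Unknown Matrix Geometry,\\ and the Suboptimality of Shampoo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shampoo attains the worst-case rate for tracking a moving optimizer under a scalar path-variation budget. So does SGD, which leaves open what matrix adaptation can gain. We answer this for strongly monotone problems whose curvature, gradient noise and drift differ across subspaces and change over time. We determine the asymptotic minimax tracking error as an explicit function of this geometry. We then give one algorithm that attains it, with the exact constant, without knowing the subspaces, the curvature, the noise levels, the drift budgets, or the times at which they change. The algorithm has a finite-horizon high-probability guarantee and, up to polylogarithmic factors, the cost of one-sided Shampoo. Shampoo itself cannot adapt in this way. On one $n\times n$ quadratic problem, every choice of its stepsize, ridge, memory parameters and exponents loses a factor of order $n^{2/3}$ to our algorithm, and $n^{4/3}$ to its vectorized version.
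\end{abstract}

\section{Introduction}

A learner who receives one stochastic gradient per round is asked to stay close to
\begin{equation}\tag{Opt}
W_t^\star\in\arg\min_{W\in\W}\ \E_{X\sim\Pi_t}[g(W,X)],\qquad \W\subset\R^{m\times n},
\end{equation}
while the data distribution $\Pi_t$ changes. Sarkar, Mandal and Wells \cite{smw} analyzed Shampoo \cite{gks} in this setting. For curvature $\mu$, noise level $\sigma$ and squared path variation $\mathcal D_T$, they showed that tuned Shampoo attains the minimax rate $r_T^\star=(\sigma/\mu)^{4/3}(\mathcal D_T/T)^{1/3}$.

As they point out, their tuning sends the ridge to infinity, so that the preconditioner tends to the identity. Their problem class is also described by scalars alone, and SGD is already rate-optimal on it. The role of matrix geometry, which motivated their study, therefore remains open. The first question is statistical: \textit{what is the smallest achievable tracking error when curvature, noise and drift depend on the direction?}

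These directions are rarely known, and they can change, making any learned preconditioner stale. The second question is algorithmic: \textit{can one method, at about Shampoo's cost, attain that error without being told the geometry?}

Shampoo learns its geometry from second moments of the gradients. The third question is \textit{whether some choice of its ridge and memory parameters already does the job.}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Adaptation to unknown, changing geometry.} We divide a problem into cells. A cell $c$ is a subspace during an interval of $T_c$ rounds, with its own noise level $\sigma_c$ and drift budget $\mathcal D_c$. Without knowing the cells, Algorithm~\ref{alg} has average tracking error with leading term
\[
\frac1T\sum_c\bigl(4\sigma_c^4\,\mathcal D_c\,T_c^2\bigr)^{1/3}
\]
(Theorem~\ref{thm:upper}). In particular, noise in directions that do not drift is free to leading order.

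\item \textbf{The minimax error of each geometry.} Under mild conditions, no causal procedure improves on this expression asymptotically by any constant factor, even if it knows the cells (Theorem~\ref{thm:minimax}).

\item \textbf{A polynomial loss for every tuning of Shampoo.} On a fixed problem with isotropic noise and rank-one drift, Shampoo cannot beat the order of the geometry-blind rate $r_T^\star$, whatever its hyperparameters. Algorithm~\ref{alg} beats it by a power of the dimension (Theorem~\ref{thm:shampoo}).
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{smw}, whose oracle model we use. Tracking bounds in terms of scalar noise and drift levels are also known for SGD \cite{cdh}, momentum SGD \cite{shw} and Adam \cite{sshw,zjg}. The last of these papers includes a regression example in which the leading error of Adam matches that of the Kalman predictor. The regret bounds for matrix methods in \cite{gks,xie,jiang} adapt to gradient statistics, but against a fixed comparator.

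It is classical in adaptive filtering that the best gain matrix depends on the drift as well as the noise \cite{bmp}, and that gains can be tuned online \cite{bmp,ky}. Those analyses concern stationary drift models in a small-gain limit. Koolen et al.\ \cite{koolen} solve the square-loss prediction game for a \emph{given} quadratic penalty on the comparator path. Baby and Wang \cite{bw19,bw22} adapt to an unknown scalar variation budget up to logarithmic factors, and Jacobsen et al.\ \cite{jacobsen} obtain dynamic-regret bounds with a directional variance term. To our knowledge, no earlier method attains the minimax error simultaneously over unknown matrix geometries.

Our algorithm combines several known devices: the Vovk--Azoury--Warmuth forecaster \cite{vovk,aw}, quadratic surrogate losses \cite{metagrad}, regression on a bank of fixed filters \cite{hsz}, a dyadic tree of restarts \cite{ptw}, and a penalty that removes constraints \cite{co}. The minimax lower bound uses the steady-state Kalman filter of an unstable scalar system, a construction familiar from feedback communication \cite{elia}.

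\section{Preliminaries}

We write $\norm\cdot$ and $\ip\cdot\cdot$ for the Frobenius norm and inner product, $\norm\cdot_{\rm op}$ for the operator norm, and $\Pi_\W$ for Frobenius projection. For $a\in(0,1]$, the \emph{$a$-average} of $x_1,\dots,x_t$ is
\[
\frac1{\lambda_t}\sum_{s=1}^t(1-a)^{t-s}x_s,\qquad \lambda_t:=\sum_{j=0}^{t-1}(1-a)^j .
\]
This is the bias-corrected exponential moving average with $\beta=1-a$. The average of an empty sequence is zero. Since $1-a\lambda_t=(1-a)^t\le\lambda_t/t$, we have
\begin{equation}\label{eq:lambda}
\lambda_{t+1}-1=(1-a)\lambda_t,\qquad a\le 1/\lambda_t\le a+1/t .
\end{equation}

\subsection{Problem Setup}

The set $\W\subset\R^{m\times n}$ is compact and convex, has diameter at most $D$, and contains $0$ in its interior. A causal procedure chooses $W_t\in\W$ from past gradients and an independent random seed.

\begin{assumption}[Predictable oracle \cite{smw}]\label{as:oracle}
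The iterate $W_t$, the optimizer $W_t^\star\in\W$ and the mean-gradient map $\mathsf H_t$ are $\F_{t-1}$-measurable for some filtration $(\F_t)$. The map $\mathsf H_t$ is $L$-Lipschitz and vanishes at $W_t^\star$. The learner observes the $\F_t$-measurable matrix $\mathsf G_t=\mathsf H_t(W_t)+\Xi_t$, where
\[
\E[\Xi_t\mid\F_{t-1}]=0,\qquad \E[\exp(\norm{\Xi_t}^2/\tau^2)\mid\F_{t-1}]\le2 .
\]
\end{assumption}

A \emph{geometry} $\g$ consists of the following deterministic data.
\begin{itemize}
\item A partition of $\{1,\dots,T\}$ into $S$ intervals, called \emph{regimes}.
\item For each regime, a symmetric curvature matrix $K$ with $\mu I_m\preceq K\preceq LI_m$, where $\mu>0$, and a splitting $I_m=\sum_cP_c$ into nonzero, mutually orthogonal projections. Each index $c$ is a \emph{cell}.
\item For each cell, a noise level $\sigma_c\in(0,\tau/\sqrt\mu]$ and a drift budget $\mathcal D_c\ge0$.
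\end{itemize}
We write $\mathcal I_c$, $T_c$ and $K_c$ for the interval, length and curvature of the regime of $c$. For $t\in\mathcal I_c$, let $\norm X_t:=\norm{K_c^{1/2}X}$. Put $\Delta_t:=W_{t+1}^\star-W_t^\star$.

\begin{assumption}[Matrix geometry]\label{as:geom}
Almost surely, for every cell $c$, every $t\in\mathcal I_c$ and all $W,V\in\W$,
\begin{gather}
\ip{\mathsf H_t(W)-\mathsf H_t(V)}{W-V}\ge\norm{W-V}_t^2,\label{eq:mono}\\
\E\bigl[\norm{P_cK_c^{-1/2}\Xi_t}^2\mid\F_{t-1}\bigr]\le\sigma_c^2,\qquad
\sum_{s:\ s,s+1\in\mathcal I_c}\norm{P_cK_c^{1/2}\Delta_s}^2\le\mathcal D_c .\notag
\end{gather}
\end{assumption}

The projections need not commute with the curvature, and the optimizer may jump arbitrarily between regimes. The cap on $\sigma_c$ loses nothing, because Assumption~\ref{as:oracle} already gives the noise condition with $\sigma_c=\tau/\sqrt\mu$. Let $\mathcal M_T(\g)$ be the class of problems satisfying both assumptions. Define
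\begin{equation}\label{eq:rate}
\Err:=\frac1T\sum_{t=1}^T\norm{W_t-W_t^\star}_t^2,\qquad
r_T(\g):=\frac1T\sum_c\bigl(4\sigma_c^4\mathcal D_cT_c^2\bigr)^{1/3}=\frac2T\sum_ca_cT_c\sigma_c^2,
\end{equation}
where $a_c:=\{\mathcal D_c/(2\sigma_c^2T_c)\}^{1/3}$. The number $1/a_c$ is the ideal memory length in cell $c$. The setting of \cite{smw} has one cell, with $K=\mu I$, $\sigma_c^2=\sigma^2/\mu$ and $\mathcal D_c=\mu\mathcal D_T$. There $\Err/\mu$ is the usual tracking error and $r_T(\g)/\mu=4^{1/3}r_T^\star$.

Algorithm~\ref{alg} keeps averages of past iterates and past gradients at many rates. It learns by least squares which matrix should multiply each average. It runs one regression for each level $i=0,\dots,J:=\lceil\log_2T\rceil$. The \emph{epochs} of level $i$ are the consecutive blocks of $2^i$ rounds, the last one truncated at $T$.

\begin{algorithm}[h]
\caption{Momentum Regression}\label{alg}
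\begin{algorithmic}[1]
\Require horizon $T$, diameter bound $D$, resolution $\ell\ge2$; set $\mathcal A=\{\ell^{-3}e^{-j/\ell}:0\le j\le\lceil\ell\log T\rceil\}$
\For{$t=1,\dots,T$}
\State $Z_t^{(-1)}\gets0_{m\times n}$
\For{$i=0,\dots,J$}
\State $t_0\gets$ first round of the level-$i$ epoch containing $t$
\State $\Phi_t^{(i)}\gets$ vertical stack of $Z_t^{(i-1)}$ and the $a$-averages of $(V_s)_{t_0\le s<t}$ and $(\tG_s)_{t_0\le s<t}$, $a\in\mathcal A$
\State $Z_t^{(i)}\gets\bigl(\sum_{s=t_0}^{t-1}Y_s\Phi_s^{(i)\mathsf T}\bigr)\bigl(I+\sum_{s=t_0}^{t}\Phi_s^{(i)}\Phi_s^{(i)\mathsf T}\bigr)^{-1}\Phi_t^{(i)}$
\EndFor
\State $Z_t\gets Z_t^{(J)}$; play $W_t\gets\Pi_\W(Z_t)$ and observe $\mathsf G_t$
\State $U_t\gets$ projection of $Z_t-W_t$ onto $\{U:\norm U\le D\}$
\State $V_t\gets W_t+U_t$,\quad $\tG_t\gets\mathsf G_t+\ell U_t$,\quad $Y_t\gets V_t-\ell\,\tG_t$
\EndFor
\end{algorithmic}
\end{algorithm}

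All sums and averages can be updated recursively. Up to powers of $\ell\log T$, the method uses $O(m^2+mn)$ memory, and $O(m^3+m^2n)$ operations and one projection per round. These are the costs of one-sided Shampoo. Applying it to $W^{\mathsf T}$ covers geometries acting on the right. Applying it to $\operatorname{vec}(W)\in\R^{mn\times1}$ covers arbitrary subspaces of the parameter space, at full-matrix cost.

\section{Main Results}

We begin with the finite-horizon guarantee.

\begin{theorem}[High-probability tracking under unknown geometry]\label{thm:upper}
There is a constant $C$, depending only on $\mu,L,\tau,D$, such that the following holds for all $T\ge2$, $\ell\ge C$ and $\delta\in(0,1)$. For every geometry $\g$ and every problem in $\mathcal M_T(\g)$, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Err\le\underbrace{\Bigl(1+\frac C\ell\Bigr)r_T(\g)}_{\text{drift--noise balance}}
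+\underbrace{\frac{C\ell^6Sm}{T}\log^4\frac{6T}\delta}_{\text{learning the geometry}}
+\underbrace{\frac{C\ell^6}{T}\sum_c\mathcal D_c}_{\text{fast drift}} .
\end{equation}
\end{theorem}

The algorithm does not depend on $\g$, so one may apply \eqref{eq:main} with the most favorable geometry that the problem satisfies. For one regime, H\"older's inequality gives
\[
\sum_c\sigma_c^{4/3}\mathcal D_c^{1/3}\le\Bigl(\sum_c\sigma_c^2\Bigr)^{2/3}\Bigl(\sum_c\mathcal D_c\Bigr)^{1/3}.
\]
The right side corresponds to $r_T^\star$. Equality requires the drift to be spread in proportion to the noise, and otherwise the ratio can be arbitrarily small. The second term of \eqref{eq:main} bounds the cost of stale geometry: a complete change of all subspaces adds only $m\,\mathrm{polylog}(T)$ to the cumulative error.

The bound can also be stated through the left Gram matrices of the noise and the drift.

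\begin{corollary}[Best matrix stepsize]\label{cor}
Suppose that Assumption~\ref{as:oracle} holds, that \eqref{eq:mono} holds with one matrix $K$, and that $\E[\Xi_t\Xi_t^{\mathsf T}\mid\F_{t-1}]\preceq\Sigma$ and $\sum_{t<T}\Delta_t\Delta_t^{\mathsf T}\preceq\mathsf D$ for deterministic $\Sigma,\mathsf D\succ0$. Then, for each $\Gamma\succ0$, \eqref{eq:main} holds with $S=1$, with $\sum_c\mathcal D_c=\tr(K\mathsf D)$, and with $r_T(\g)$ replaced by
\[
\Bigl\{\frac4T\,(\tr\Gamma\Sigma)^2\,\tr(\Gamma^{-1}K^{-1}\Gamma^{-1}\mathsf D)\Bigr\}^{1/3}.
\]
\end{corollary}

If $K,\Sigma,\mathsf D$ commute, the stepsize matrix $\Gamma=(4\mathsf D/T)^{1/3}(K\Sigma)^{-1/3}$ gives the value $(4/T)^{1/3}\tr(K^{-1/3}\Sigma^{2/3}\mathsf D^{1/3})$. This stepsize depends on the drift matrix $\mathsf D$. When tracking is accurate, Shampoo's left statistic estimates only $\Sigma$.

To state optimality, define the minimax radius as in \cite{smw}:
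\[
\mathfrak R_{T,\delta}(\g):=\inf_{\text{procedures}}\ \inf\Bigl\{x\ge0:\sup_{P\in\mathcal M_T(\g)}\mathbb P_P(\Err>x)\le\delta\Bigr\}.
\]
The outer infimum is over all randomized causal procedures, including those that know $\g$.

\begin{theorem}[Adaptive minimax optimality]\label{thm:minimax}
Fix $\W,\mu,L,\tau$, $\underline\sigma>0$ and $\delta\in(0,1)$. Let $(\g_T)$ be geometries in which $\sigma_c\ge\underline\sigma$ for every cell, and $4L\sum_c\sigma_c^2\le\tau^2$ within every regime. Suppose that every regime has a cell with $\mathcal D_c>0$, and that all such cells satisfy
\begin{equation}\label{eq:range}
T_c^{-1}\log^5T\le a_c\le\log^{-2}T .
\end{equation}
Then
\[
\mathfrak R_{T,\delta}(\g_T)=(1+o(1))\,r_T(\g_T)\qquad\text{as }T\to\infty .
\]
Algorithm~\ref{alg} with $\ell=\log\log T$ attains this radius for every such sequence.
\end{theorem}

Condition \eqref{eq:range} asks that each ideal memory length lie between one round and the length of its regime, with logarithmic margins. The number of regimes may therefore grow polynomially in $T$. For one cell, the condition reads $T^{-2}\log^{15}T\lesssim\mathcal D_T\lesssim T\log^{-6}T$. The condition on $\tau$ ensures that the class contains Gaussian noise.

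The lower bound uses quadratic losses with interior optimizers that move in response to past samples, as the model of \cite{smw} allows. This freedom is used to obtain the exact constant. Remark~\ref{rem} shows that deterministic paths already force an expected error of order $r_T(\g_T)$.

\section{Suboptimality of Shampoo}

Let $\widehat{\mathsf M}_t$ be the $(1-\beta_1)$-average of $(\mathsf G_s)_{s\le t}$. Let $D_t^L$ and $D_t^R$ be the $(1-\beta_2)$-averages of $(\mathsf G_s\mathsf G_s^{\mathsf T})_{s\le t}$ and $(\mathsf G_s^{\mathsf T}\mathsf G_s)_{s\le t}$. Consider
\begin{equation}\label{eq:shampoo}
W_{t+1}=\Pi_\W\Bigl(W_t-\eta\,(\varepsilon I+D_t^L)^{-p}\,\widehat{\mathsf M}_t\,(\varepsilon I+D_t^R)^{-q}\Bigr).
\end{equation}
The case $p=q=1/4$ is the Matrix--Shampoo algorithm of \cite{smw}. The family also contains one-sided Shampoo, Shampoo with exponents $1/2$, and momentum SGD.

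Fix $m=n\ge2$ and $\vartheta\in(0,1)$. Put $N=\lceil T^\vartheta\rceil$ and $h=\sqrt{n/N}$, and consider the problem
\begin{equation}\label{eq:instance}
\W=\{W:\norm W_{\rm op}\le\tfrac14\},\qquad W_t^\star=h\cos(\pi t/N)\,e_1e_1^{\mathsf T},\qquad \mathsf G_t=W_t-W_t^\star+\Xi_t,
\end{equation}
where the $\Xi_t$ are independent Haar-distributed orthogonal matrices. Here $K=I$, so $\Err$ is the usual tracking error.

\begin{theorem}[No tuning of Shampoo adapts]\label{thm:shampoo}
There is a universal $c_0>0$ such that, on problem \eqref{eq:instance} and for all $T\ge T_0(n,\vartheta)$, the iteration \eqref{eq:shampoo} satisfies
\[
\E\,\Err\ge c_0\,n/N
\]
for every $W_1\in\W$, $\eta>0$, $\varepsilon\ge0$, $\beta_1,\beta_2\in[0,1)$ and $p,q\in[0,1]$. On the same problem, Algorithm~\ref{alg} with $\ell=\log\log T$ has $\E\,\Err\le(1+o(1))(4\pi^2n)^{1/3}/N$. Its vectorized version has $\E\,\Err\le(1+o(1))(4\pi^2/n)^{1/3}/N$.
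\end{theorem}

Shampoo's hyperparameters may depend on $T$ and on the problem. The reason for the gap is that one entry of the optimizer moves and needs a short memory, while the other $n^2-1$ entries need a long one. Both of Shampoo's factors stay close to a multiple of the identity, so it treats all entries alike. Since $r_T^\star\asymp n/N$ here, the result agrees with the worst-case guarantee of \cite{smw}.

\section{Conclusion}

Matrix geometry can reduce the minimax tracking error by an unbounded factor, and the whole reduction is available asymptotically without prior knowledge of the geometry. It requires learning where the optimizer drifts, which Shampoo does not do under any tuning. Our lower-order terms and logarithmic overheads are not optimized, and we make no empirical claims. It remains open whether two-sided Kronecker geometries can be learned without paying the full-matrix cost.

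\appendix
\section{Appendix}

Throughout, $E_t:=W_t-W_t^\star$. We use two standard facts in the form proved in \cite[Lemmas 1(ii) and 5]{smw}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f:mart} Under Assumption~\ref{as:oracle}, let $v_t$ be $\F_{t-1}$-measurable and let $b>0$ be deterministic. With probability at least $1-\delta$, $|\sum_t\ip{v_t}{\Xi_t}|\le b\sum_t\norm{v_t}^2+C_0\tau^2b^{-1}\log(2/\delta)$, where $C_0$ is universal.
\item\label{f:hardy} If $\bar x_t$ is the $a$-average of $x_1,\dots,x_t$, then $\sum_{t\le T}\norm{\bar x_t}^2\le6\sum_{t\le T}\norm{x_t}^2$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma is the bound of \cite{vovk,aw} for matrix-valued data.

\begin{lemma}[Online regression]\label{lem:vaw}
For $t\le N$, let $\Phi_t\in\R^{d\times n}$ and $Y_t\in\R^{m\times n}$, with $\norm{Y_t}\le y$. Put $A_t=I+\sum_{s\le t}\Phi_s\Phi_s^{\mathsf T}$, $B_t=\sum_{s\le t}Y_s\Phi_s^{\mathsf T}$ and $Z_t=B_{t-1}A_t^{-1}\Phi_t$. Then $\norm{Z_t}\le y\sqrt N$, and for every $\Theta\in\R^{m\times d}$,
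\[
\sum_t\norm{Z_t-Y_t}^2\le\sum_t\norm{\Theta\Phi_t-Y_t}^2+\norm\Theta^2+y^2d\log\Bigl(1+\frac1d\sum_t\norm{\Phi_t}^2\Bigr).
\]
\end{lemma}

\begin{proof}
The matrix $Z_t$ is the product of $[Y_1\cdots Y_{t-1}]$, $[\Phi_1\cdots\Phi_{t-1}]^{\mathsf T}A_t^{-1/2}$ and $A_t^{-1/2}\Phi_t$. The last two factors have operator norm at most one, which gives the first claim.

With $\Omega=\Phi_t\Phi_t^{\mathsf T}$, we have
\[
A_{t-1}^{-1}-A_t^{-1}=A_t^{-1}(\Omega+\Omega A_{t-1}^{-1}\Omega)A_t^{-1}\succeq A_t^{-1}\Omega A_t^{-1}.
\]
Expanding $Q_t:=\tr(B_tA_t^{-1}B_t^{\mathsf T})$ therefore gives
\[
Q_t\le Q_{t-1}-\norm{Z_t}^2+2\ip{Z_t}{Y_t}+y^2\tr(I-A_t^{-1}A_{t-1}).
\]
The last trace is at most $\log\det A_t-\log\det A_{t-1}$. Summing yields
\[
\sum_t\norm{Z_t-Y_t}^2\le\sum_t\norm{Y_t}^2-Q_N+y^2\log\det A_N.
\]
Finally, $\sum_t\norm{Y_t}^2-Q_N=\min_\Theta\{\norm\Theta^2+\sum_t\norm{\Theta\Phi_t-Y_t}^2\}$ and $\log\det A_N\le d\log(\tr A_N/d)$.
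\end{proof}

The next lemma holds for arbitrary query points $v_t$. This lets us compare the algorithm with a filter that it never plays.

\begin{lemma}[One averaging filter]\label{lem:filter}
Let $(v_t,g_t,u_t)_{t\le N}$ be any sequences in a Hilbert space. Let $x_t$ be the $a$-average of $(v_s-2g_s)_{s<t}$, and put $f_t=g_t+\frac12(x_t-v_t)$. Then
\[
\sum_{t=1}^N\Bigl\{\ip{g_t}{x_t-u_t}+\tfrac14\norm{x_t-v_t}^2-\tfrac14\norm{v_t-u_t}^2\Bigr\}
\le\frac1{4a^2}\sum_{t<N}\norm{u_{t+1}-u_t}^2+\sum_{t=1}^N\Bigl(a+\frac1t\Bigr)\norm{f_t}^2 .
\]
\end{lemma}

\begin{proof}
Put $d_t=x_t-u_t$. The $t$th summand on the left equals $\ip{f_t}{d_t}-\frac14\norm{d_t}^2$. Since $x_{t+1}=x_t-2f_t/\lambda_t$, this equals
\[
\tfrac14\bigl\{(\lambda_t-1)\norm{d_t}^2-\lambda_t\norm{x_{t+1}-u_t}^2\bigr\}+\norm{f_t}^2/\lambda_t .
\]
For $t<N$, Young's inequality and \eqref{eq:lambda} give
\[
\lambda_t\norm{x_{t+1}-u_t}^2\ge(1-a)\lambda_t\norm{d_{t+1}}^2-\frac{\lambda_t}a\norm{u_{t+1}-u_t}^2
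\ge(\lambda_{t+1}-1)\norm{d_{t+1}}^2-\frac{\norm{u_{t+1}-u_t}^2}{a^2}.
\]
The sum telescopes. Now use $\lambda_1=1$ and $1/\lambda_t\le a+1/t$.
\end{proof}

\begin{lemma}[Effect of the constraint]\label{lem:constraint}
Let $\tH_t:=\mathsf H_t(W_t)+\ell U_t$, so that $\tG_t=\tH_t+\Xi_t$. If $\ell\ge L$, then
\[
\ip{\tH_t}{Z_t-W_t^\star}-\tfrac14\norm{V_t-W_t^\star}_t^2\ge\tfrac34\norm{E_t}_t^2-\frac{9L^2}{8\ell}\norm{E_t}^2+\frac\ell4\norm{U_t}^2 .
\]
\end{lemma}

\begin{proof}
If $Z_t\ne V_t$, then $\norm{U_t}=D$ and $Z_t-V_t$ is a positive multiple of $U_t$. In that case $\ip{\tH_t}{U_t}\ge(\ell-L)D^2\ge0$. Thus $\ip{\tH_t}{Z_t-V_t}\ge0$ always holds.

The projection inequality gives $\ip{U_t}{E_t}\ge0$. Using $V_t-W_t^\star=E_t+U_t$ and \eqref{eq:mono}, we get
\begin{align*}
\ip{\tH_t}{V_t-W_t^\star}&\ge\norm{E_t}_t^2-L\norm{E_t}\norm{U_t}+\ell\norm{U_t}^2,\\
\norm{V_t-W_t^\star}_t^2&\le\norm{E_t}_t^2+2L\norm{E_t}\norm{U_t}+L\norm{U_t}^2 .
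\end{align*}
The claim follows from $\frac32L\norm{E_t}\norm{U_t}\le\frac\ell2\norm{U_t}^2+\frac{9L^2}{8\ell}\norm{E_t}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\Lambda=\log(6T/\delta)$. Constants $C$ depend only on $\mu,L,\tau,D$, and $\ell$ is assumed large in terms of these.

\medskip\noindent\emph{Step 1: round the ideal rates.}
Let $\hat a_c$ be the least element of $\mathcal A$ that is at least $a_c$, or $\ell^{-3}$ if there is none. Since $\min\mathcal A\le1/T$, we have $\hat a_c\le e^{1/\ell}a_c+1/T$. Moreover, either $\hat a_c\ge a_c$ or $\hat a_c=\ell^{-3}$. There are at most $Sm$ cells, and $\mathcal D_c=2a_c^3T_c\sigma_c^2$. Hence
\begin{equation}\label{eq:round}
\sum_c\Bigl\{\frac{\mathcal D_c}{4\hat a_c^2}+\hat a_cT_c\sigma_c^2\Bigr\}\le\tfrac34e^{1/\ell}\,Tr_T(\g)+\ell^6\sum_c\mathcal D_c+CSm .
\end{equation}

\noindent\emph{Step 2: three events.}
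Define $\chi_t=\sum_{c:\,t\in\mathcal I_c}\hat a_c\norm{P_cK_c^{-1/2}\Xi_t}^2$ and $B=\tau^2\Lambda/\mu$. Each of the following fails with probability at most $\delta/3$:
\begin{enumerate}[label=(\roman*)]
\item $\max_t\norm{\Xi_t}^2\le\tau^2\Lambda$;
\item $|\sum_t\ip{\Xi_t}{Z_t-W_t^\star}|\le\frac1{2\ell}\sum_t(\norm{E_t}^2+\norm{U_t}^2+\norm{Z_t-V_t}^2)+C\ell\Lambda$;
\item $\sum_t\min\{\chi_t,B\}\le(1+1/\ell)\sum_c\hat a_cT_c\sigma_c^2+\ell B\Lambda$.
\end{enumerate}
For (i), use Markov's inequality and a union bound. For (ii), apply \ref{f:mart} with $b=1/(6\ell)$ to the predictable matrices $Z_t-W_t^\star=E_t+U_t+(Z_t-V_t)$. For (iii), note that on $[0,B]$,
\[
e^{x/(\ell B)}\le1+(e^{1/\ell}-1)\frac xB\le1+\Bigl(1+\frac1\ell\Bigr)\frac{x}{\ell B}.
\]
Take conditional expectations successively and apply Markov's inequality.

We work on the intersection of these events. There $\chi_t\le B$, $\norm{V_t}\le2D$, $\norm{\tG_t}^2\le C\ell^2\Lambda$ and $\norm{Y_t}^2\le C\ell^4\Lambda$.

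\medskip\noindent\emph{Step 3: compare with the ideal filter.}
Define
\[
\psi_t(X):=\ip{\tG_t}{X-W_t^\star}+\frac1{2\ell}\norm{X-V_t}^2 .
\]
This differs from $\frac1{2\ell}\norm{X-Y_t}^2$ by a term that does not depend on $X$. Each $\Phi_t^{(i)}$ has $d\le Cm\ell\Lambda$ rows. By Step~2 and the first claim of Lemma~\ref{lem:vaw}, each of its $m\times n$ blocks has squared norm at most $CT\ell^4\Lambda$. The logarithm in Lemma~\ref{lem:vaw} is therefore at most $C\ell\Lambda$. So for every level-$i$ epoch $\mathcal J$ and every $\Theta$ with $\norm\Theta^2\le m(L/\mu+4/\mu^2)$,
\begin{equation}\label{eq:epoch}
\sum_{t\in\mathcal J}\psi_t(Z_t^{(i)})\le\sum_{t\in\mathcal J}\psi_t(\Theta\Phi_t^{(i)})+Cm\ell^5\Lambda^3 .
\end{equation}

Start from the single epoch of level $J$. If the current epoch meets more than one regime, apply \eqref{eq:epoch} with the $\Theta$ that selects $Z_t^{(i-1)}$, and pass to its (at most two) subepochs of level $i-1$. Otherwise call the epoch a \emph{leaf}. At most $S-1$ epochs of each level meet more than one regime. Hence at most $1+2(S-1)J\le CS\Lambda$ epochs are visited, and the leaves partition $\{1,\dots,T\}$.

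Consider a leaf, with curvature $K$. For each cell $c$ of its regime, put
\[
v_{c,t}=P_cK^{1/2}V_t,\qquad g_{c,t}=P_cK^{-1/2}\tG_t,\qquad u_{c,t}=P_cK^{1/2}W_t^\star .
\]
Let $x_{c,t}$ be the $\hat a_c$-average of $v_{c,s}-2g_{c,s}$ over the rounds $s<t$ of the leaf, and set $X_t=K^{-1/2}\sum_cx_{c,t}$.

Then $X_t=\Theta\Phi_t^{(i)}$ for one fixed $\Theta$. Indeed, with $P^a=\sum_{c:\,\hat a_c=a}P_c$, the coefficients of the two $a$-averages are $K^{-1/2}P^aK^{1/2}$ and $-2K^{-1/2}P^aK^{-1/2}$. Since $\sum_a\norm{P^a}^2=m$, this $\Theta$ is allowed in \eqref{eq:epoch}. Adding \eqref{eq:epoch} over all visited epochs gives
\begin{equation}\label{eq:compare}
\sum_{t=1}^T\psi_t(Z_t)\le\sum_{t=1}^T\psi_t(X_t)+CSm\ell^5\Lambda^4 .
\end{equation}

\noindent\emph{Step 4: bound the ideal filter.}
Apply Lemma~\ref{lem:filter} to every cell on every leaf, where
\[
f_{c,t}=P_cK^{-1/2}(\Xi_t+\tH_t)+\tfrac12P_cK^{1/2}(X_t-V_t).
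\]
By Step~2, $\norm{f_{c,t}}^2\le C\ell^2\Lambda$. The terms with weight $1/t$ in that lemma thus total at most $CSm\ell^2\Lambda^3$. Since $\sum_cP_c=I$ in each regime, summing gives
\begin{multline*}
\sum_t\Bigl\{\ip{\tG_t}{X_t-W_t^\star}+\tfrac14\norm{X_t-V_t}_t^2-\tfrac14\norm{V_t-W_t^\star}_t^2\Bigr\}\\
\le\sum_c\frac{\mathcal D_c}{4\hat a_c^2}+\sum_c\sum_{t\in\mathcal I_c}\hat a_c\norm{f_{c,t}}^2+CSm\ell^2\Lambda^3 .
\end{multline*}
Now use $\norm{x+y}^2\le(1+1/\ell)\norm x^2+(1+\ell)\norm y^2$, together with $\hat a_c\le\ell^{-3}$ and $\norm{\tH_t}\le L\norm{E_t}+\ell\norm{U_t}$. This gives
\[
\sum_{c:\,t\in\mathcal I_c}\hat a_c\norm{f_{c,t}}^2\le(1+1/\ell)\chi_t+C\ell^{-2}\norm{E_t}^2+C\norm{U_t}^2+\ell^{-2}\norm{X_t-V_t}_t^2 .
\]
For large $\ell$ we have $(\frac14-\ell^{-2})\mu\ge\frac1{2\ell}$. Therefore
\begin{multline}\label{eq:ideal}
\sum_t\Bigl\{\psi_t(X_t)-\tfrac14\norm{V_t-W_t^\star}_t^2\Bigr\}\le\sum_c\frac{\mathcal D_c}{4\hat a_c^2}+(1+1/\ell)\sum_t\chi_t\\
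+C\sum_t\bigl(\ell^{-2}\norm{E_t}^2+\norm{U_t}^2\bigr)+CSm\ell^2\Lambda^3 .
\end{multline}

\noindent\emph{Step 5: conclude.}
Lemma~\ref{lem:constraint}, event (ii) and $\mu\norm{E_t}^2\le\norm{E_t}_t^2$ give
\[
\sum_t\Bigl\{\psi_t(Z_t)-\tfrac14\norm{V_t-W_t^\star}_t^2\Bigr\}\ge\Bigl(\frac34-\frac C\ell\Bigr)T\Err+\Bigl(\frac\ell4-\frac1{2\ell}\Bigr)\sum_t\norm{U_t}^2-C\ell\Lambda .
\]
Combine this with \eqref{eq:compare}, \eqref{eq:ideal}, event (iii) and \eqref{eq:round}. For large $\ell$ the terms in $\norm{U_t}^2$ are absorbed, and
\[
\Bigl(\frac34-\frac C\ell\Bigr)T\Err\le\frac34(1+1/\ell)^2e^{1/\ell}\,Tr_T(\g)+C\ell^6\sum_c\mathcal D_c+CSm\ell^5\Lambda^4 .
\]
Dividing by $(\frac34-\frac C\ell)T$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take the spectral decomposition $K^{1/2}\Gamma K^{1/2}=\sum_c\gamma_cP_c$. Assumption~\ref{as:geom} holds with
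\[
\sigma_c^2=\min\{\tr(P_cK^{-1/2}\Sigma K^{-1/2}),\tau^2/\mu\},\qquad \mathcal D_c=\tr(P_cK^{1/2}\mathsf DK^{1/2}).
\]
H\"older's inequality gives $\sum_c\sigma_c^{4/3}\mathcal D_c^{1/3}\le(\sum_c\gamma_c\sigma_c^2)^{2/3}(\sum_c\gamma_c^{-2}\mathcal D_c)^{1/3}$. The first sum on the right is at most $\tr\Gamma\Sigma$, and the second equals $\tr(\Gamma^{-1}K^{-1}\Gamma^{-1}\mathsf D)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

We first treat one cell satisfying \eqref{eq:range}, and write $a,\sigma,N$ for $a_c,\sigma_c,T_c$. Fix $\epsilon\in(0,1/3)$ and $R>0$, and put
\[
\gamma=(1-\epsilon)a,\qquad\rho=1+\gamma,\qquad k=\rho-\rho^{-1},\qquad v=(\rho^2-1)\sigma^2,\qquad b=\gamma/\sqrt{\log T}.
\]
Let $\theta_1\sim\mathcal N(0,v)$ and $\zeta_1,\zeta_2,\ldots\sim\mathcal N(0,\sigma^2)$ be independent. With $w_1=0$, define for all $t\ge1$
\begin{equation}\label{eq:evader}
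x_t=\theta_t+\zeta_t,\qquad w_{t+1}=w_t+k(x_t-w_t)-bw_t,\qquad\theta_{t+1}=\theta_t+\gamma(\theta_t-w_t)-bw_t .
\end{equation}
The target $\theta_t$ moves away from its own Kalman predictor $w_t$. The term $bw_t$ keeps both near zero.

\begin{lemma}[An evading optimizer]\label{lem:evader}
Let $\hat\theta_t$ be any function of $x_1,\dots,x_{t-1}$ and an independent seed. With probability $1-o(1)$ as $T\to\infty$, uniformly over cells and estimators,
\[
\text{\rm(a)}\ \max_{t\le N}|\theta_t|\le R,\qquad
\text{\rm(b)}\ \sum_{t<N}(\theta_{t+1}-\theta_t)^2\le2a^3\sigma^2N,\qquad
\text{\rm(c)}\ \sum_{t\le N}(\hat\theta_t-\theta_t)^2\ge(1-2\epsilon)\,2a\sigma^2N .
\]
\end{lemma}

\begin{proof}
Put $z_t=\theta_t-w_t$ and $\nu_t=x_t-w_t=z_t+\zeta_t$. Then
\[
z_{t+1}=\rho z_t-k\nu_t=z_t/\rho-k\zeta_t .
\]
If $z_t\sim\mathcal N(0,v)$, then $\operatorname{Var}\nu_t=\rho^2\sigma^2$, $\operatorname{Var}z_{t+1}=v/\rho^2+k^2\sigma^2=v$, and $\operatorname{Cov}(z_{t+1},\nu_t)=v/\rho-k\sigma^2=0$. By induction, $\nu_1,\dots,\nu_{t-1},z_t$ are independent Gaussians for every $t$.

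The sequence $(z_t)$ is stationary with correlations $\rho^{-|t-s|}$. Hence $\operatorname{Var}\sum_{t\le N}z_t^2=2v^2\sum_{s,t}\rho^{-2|t-s|}=O(v^2N/\gamma)$. Since $\gamma\to0$ and $\gamma N\to\infty$,
\begin{equation}\label{eq:zlln}
\sum_{t\le N}z_t^2=(1+o_{\mathbb P}(1))\,2\gamma\sigma^2N .
\end{equation}

From $w_{t+1}=(1-b)w_t+k\nu_t$ we get $\operatorname{Var}w_t\le k^2\rho^2\sigma^2/b\le9\gamma^2\sigma^2/b$. By \eqref{eq:range}, $\theta_t$ is then a centered Gaussian with variance $O(\log^{-3/2}T)$, and a union bound gives (a).

Next, $\E\sum_{t\le N}b^2w_t^2\le9b\gamma^2\sigma^2N=o(\gamma^3\sigma^2N)$. Since $\theta_{t+1}-\theta_t=\gamma z_t-bw_t$, \eqref{eq:zlln} bounds the sum in (b) by $(1+o_{\mathbb P}(1))\,2\gamma^3\sigma^2N$. This gives (b), because $\gamma=(1-\epsilon)a$.

For (c), put $u_t=\hat\theta_t-w_t$. This is a function of $\nu_1,\dots,\nu_{t-1}$ and the seed. Iterating $z_t=(z_{t+1}+k\nu_t)/\rho$ gives $z_t=k\sum_{s\ge t}\rho^{t-s-1}\nu_s$ almost surely. Thus
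\[
\sum_{t\le N}u_tz_t=\sum_{s\ge1}\phi_s\nu_s,\qquad\phi_s:=k\sum_{t\le\min\{s,N\}}\rho^{t-s-1}u_t .
\]
The sequence $(\phi_s)$ is predictable with respect to $(\nu_s)$. Its convolution kernel has sum $k/(\rho-1)\le2$, so $\sum_s\phi_s^2\le4\sum_tu_t^2$. The Gaussian exponential martingale with parameter $1/(4\rho^2\sigma^2)$ and Fatou's lemma now give
\[
\E\exp\Bigl\{\frac{2\sum_tu_tz_t-\sum_tu_t^2}{8\rho^2\sigma^2}\Bigr\}
\le\E\exp\Bigl\{\frac{\sum_s\phi_s\nu_s}{4\rho^2\sigma^2}-\frac{\sum_s\phi_s^2}{32\rho^2\sigma^2}\Bigr\}\le1 .
\]
So, with probability $1-o(1)$,
\[
\sum_{t\le N}(\hat\theta_t-\theta_t)^2=\sum_{t\le N}(u_t-z_t)^2\ge\sum_{t\le N}z_t^2-\sigma^2\sqrt{\gamma N}.
\]
Together with \eqref{eq:zlln}, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Step 1: upper bound.}
By \eqref{eq:rate} and \eqref{eq:range}, $Tr_T(\g_T)\ge2S\underline\sigma^2\log^5T$ and $\sum_c\mathcal D_c\le Tr_T(\g_T)\log^{-4}T$. For $\ell=\log\log T$, the right side of \eqref{eq:main} is therefore $(1+o(1))r_T(\g_T)$.

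\medskip\noindent\emph{Step 2: admissible problems.}
Choose $R>0$ so that the closed ball of radius $R\sqrt{m/\mu}$ about zero lies in the interior of $\W$. In each cell with $\mathcal D_c>0$, run an independent copy of \eqref{eq:evader} on $\mathcal I_c$ and define a stopped path $\theta'_c$ as follows. If the initial value exceeds $R$ in absolute value, then $\theta'_c\equiv0$. Otherwise $\theta'_c$ follows $\theta_c$ until the next move would violate (a) or (b), and is constant afterwards. In the remaining cells put $\theta'_c\equiv\zeta_c\equiv0$.

Choose unit-norm matrices $\Psi_c=P_c\Psi_c$, which are orthonormal within each regime. At round $t$, with $K$ the current curvature and sums taken over the current cells, set
\[
W_t^\star=K^{-1/2}\sum_c\theta'_{c,t}\Psi_c,\qquad X_t=K^{-1/2}\sum_c(\theta'_{c,t}+\zeta_{c,t})\Psi_c,
\]
and use the sample loss $\frac12\norm{W-X_t}_t^2$. Then $\mathsf H_t(W)=K(W-W_t^\star)$ and $\Xi_t=-K^{1/2}\sum_c\zeta_{c,t}\Psi_c$.

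Because $4L\sum_c\sigma_c^2\le\tau^2$, Jensen's inequality gives $\E\exp(\norm{\Xi_t}^2/\tau^2)\le\E e^{\xi^2/4}=\sqrt2$, where $\xi$ is standard normal. The bound in (b) equals $\mathcal D_c$. Once the initial values are fixed, $W_t^\star$ is a function of past samples. Thus every choice of initial values defines a problem in $\mathcal M_T(\g_T)$, and their Gaussian law is a prior on this class.

\medskip\noindent\emph{Step 3: lower bound.}
For any procedure, put $\hat\theta_{c,t}=\ip{\Psi_c}{K_c^{1/2}W_t}$. Bessel's inequality gives
\[
T\Err\ge\sum_c\sum_{t\in\mathcal I_c}(\hat\theta_{c,t}-\theta'_{c,t})^2 .
\]
The gradients are functions of the samples and the queries. Hence $\hat\theta_{c,t}$ is a function of the past observations of cell $c$ and of variables independent of that cell. Apply Lemma~\ref{lem:evader} to the same function of the unstopped observations. When (a) and (b) hold, the stopped and unstopped experiments coincide.

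So cell $c$ contributes at least $(1-2\epsilon)2a_cT_c\sigma_c^2$, except with probability $o(1)$, uniformly in $c$. Give cell $c$ the weight $2a_cT_c\sigma_c^2/(Tr_T(\g_T))$; these weights sum to one. By Markov's inequality, the exceptional cells have total weight at most $\epsilon$ with probability $1-o(1)$.

Thus $\Err\ge(1-3\epsilon)r_T(\g_T)$ with probability $1-o(1)$ under the prior, uniformly over procedures. For large $T$, some problem in the class gives this event probability greater than $\delta$. Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\begin{remark}[Deterministic paths]\label{rem}\normalfont
Under the conditions of Theorem~\ref{thm:minimax}, deterministic paths force $\sup_P\E_P\Err\ge r_T(\g_T)/200$ for large $T$. To see this, replace \eqref{eq:evader} by bumps of the kind used in \cite{smw}. Cut a cell into $\lfloor N/M\rfloor\ge N/(2M)$ blocks of length $M=\lceil1/a\rceil$. On each block let $\theta_j=\pm\frac14\sigma\sqrt a\sin(\pi j/M)$ for $j\le M$, with independent fair signs, and let $\theta=0$ on the leftover rounds.

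This path is feasible for large $T$, and its squared variation is at most $a^3\sigma^2N\le\mathcal D_c$. Flipping one sign changes the law of the samples by Kullback--Leibler divergence $aM/16\le1/8$, hence by total variation at most $1/4$. The Bayes risk at each round is therefore at least $\frac34\theta_j^2$. These risks sum to at least $\frac3{512}\cdot2a\sigma^2N$ over the cell.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:shampoo}}

\begin{proof}
\emph{Step 1: Algorithm~\ref{alg}.}
The squared path variation in \eqref{eq:instance} is at most $\pi^2nT/N^3$. Use two cells, with $P_1=e_1e_1^{\mathsf T}$ and $P_2=I-P_1$. Then $\sigma_1^2=1$ and $\mathcal D_2=0$, so $r_T(\g)=(4\pi^2n)^{1/3}/N$. After vectorization, let $P_1$ project on the $(1,1)$ entry. Then $\sigma_1^2=1/n$ and $r_T(\g)=(4\pi^2/n)^{1/3}/N$. Since $\Err$ is bounded, Theorem~\ref{thm:upper} with $\delta=1/T$ gives both upper bounds.

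We turn to \eqref{eq:shampoo}. From here on, all implied constants are universal. Take $T$ large enough that $h\le1/8$ and $N/T$ is small.

\medskip\noindent\emph{Step 2: the update is a perturbed momentum step.}
Let $\bar e_t^{(j)}$ be the $(1-\beta_j)$-average of $(\norm{E_s})_{s\le t}$, and put
\[
\omega_t=\norm{E_t}+\norm{E_{t+1}}+\bar e_t^{(1)}+\bar e_t^{(2)},\qquad\alpha=\eta(1+\varepsilon)^{-p-q}.
\]
We claim that
\begin{equation}\label{eq:perturb}
W_{t+1}-W_t=-\alpha(\widehat{\mathsf M}_t+\mathsf R_t),\qquad\norm{\mathsf R_t}\lesssim\norm{\widehat{\mathsf M}_t}_{\rm op}\,\omega_t,\qquad\norm{\widehat{\mathsf M}_t}_{\rm op}\le3/2 .
\end{equation}
Since $\norm{E_s}_{\rm op}\le1/2$, the singular values of $\mathsf G_s=E_s+\Xi_s$ lie in $[1/2,3/2]$. This gives the last bound, and also $\norm{\mathsf G_s\mathsf G_s^{\mathsf T}-I}\le\frac52\norm{E_s}$. Hence $\widetilde L=(\varepsilon I+D_t^L)/(1+\varepsilon)$ has spectrum in $[1/4,9/4]$ and satisfies $\norm{\widetilde L-I}\le\frac52\bar e_t^{(2)}$. It follows that $\norm{\widetilde L^{-p}}_{\rm op}\le4$ and $\norm{\widetilde L^{-p}-I}\le40\,\bar e_t^{(2)}$. The same holds for the right factor. This proves \eqref{eq:perturb} for the step before projection.

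The projection clips some number $j$ of singular values, each by at most $16\alpha\norm{\widehat{\mathsf M}_t}_{\rm op}$. Afterwards $W_{t+1}$ has $j$ singular values equal to $1/4$. By Weyl's inequality, $E_{t+1}$ has $j$ singular values of at least $1/8$. So $\sqrt j\le8\norm{E_{t+1}}$, and \eqref{eq:perturb} follows.

\medskip\noindent\emph{Step 3: choose a window.}
Suppose that $\E\,\Err\le\kappa^2h^2$. We derive a contradiction for a small universal $\kappa\le1$, which proves the theorem with $c_0=\kappa^2$. By \ref{f:hardy}, $\sum_{t<T}\omega_t^2\le56\,T\Err$. At least $T/4$ integers $t\in[T/2,T-2N]$ have $\norm{W_t^\star}\ge h/2$. Averaging over them, we find a deterministic such $t$ for which
\[
\Omega:=\sum_{j=0}^2\norm{E_{t+jN}}+\frac1N\sum_{u=t}^{t+2N-1}\omega_u\qquad\text{satisfies}\qquad\E\,\Omega^2\lesssim\kappa^2h^2 .
\]
Let $\mathcal J_1=[t,t+N)$ and $\mathcal J_2=[t+N,t+2N)$. Since $W^\star_{s+N}=-W^\star_s$ for all $s$, summing \eqref{eq:perturb} gives
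\begin{equation}\label{eq:window}
\Bigl\lVert\alpha\sum_{u\in\mathcal J_i}(\widehat{\mathsf M}_u+\mathsf R_u)+2(-1)^iW_t^\star\Bigr\rVert\le\Omega,\qquad i=1,2 .
\end{equation}

\noindent\emph{Step 4: the case $\beta_1\le1-1/N$.}
The noise part of $\sum_{u\in\mathcal J_1}\widehat{\mathsf M}_u$ is $\mathsf N=\sum_s\varphi_s\Xi_s$, with deterministic coefficients. For $t\le s\le t+N/2$ they satisfy $\varphi_s\ge1-\beta_1^{N/2}\ge1-e^{-1/2}$. Hence $\E\norm{\mathsf N}^2\gtrsim Nn=N^2h^2$. The remaining part of that sum, and $\sum_{u\in\mathcal J_1}\mathsf R_u$, both have norm $\lesssim N\Omega$. Since $\mathsf N$ is centered, \eqref{eq:window} yields
\[
h^2(1+\alpha^2N^2)\lesssim\E\norm{\alpha\mathsf N-2W_t^\star}^2\lesssim\kappa^2h^2(1+\alpha^2N^2).
\]
This is false for small $\kappa$.

\medskip\noindent\emph{Step 5: the case $\beta_1>1-1/N$.}
Put $b_u=(1-\beta_1)/(1-\beta_1^u)$ and $b=b_t$. By \eqref{eq:lambda} and $\lambda_{2t}\le2\lambda_t$, we have $b/2\le b_u\le b\le2/N$ for $u\in\mathcal J_1\cup\mathcal J_2$. For these $u$, the product $\pi_u:=\prod_{s=t}^u(1-b_s)$ lies in $[e^{-8},1]$, and
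\[
\widehat{\mathsf M}_u=\pi_u(\widehat{\mathsf M}_{t-1}+O_u),\qquad O_u:=\sum_{s=t}^u\frac{b_s}{\pi_s}\mathsf G_s .
\]
By Markov's inequality, and Doob's inequality for the noise part of $O_u$, there is an event of probability at least $0.99$ on which
\[
\Omega\lesssim\kappa h,\qquad\max_u\norm{O_u}\lesssim bNh .
\]

Let $s_i=\sum_{u\in\mathcal J_i}\pi_u\asymp N$, $\bar O_i=s_i^{-1}\sum_{u\in\mathcal J_i}\pi_uO_u$ and $Q=h/(\alpha N)+bNh$. On this event, dividing \eqref{eq:window} by $\alpha s_i$ and using \eqref{eq:perturb} gives
\[
\Bigl\lVert\widehat{\mathsf M}_{t-1}+\bar O_i+\frac{2(-1)^i}{\alpha s_i}W_t^\star\Bigr\rVert\lesssim\kappa\bigl(Q+\norm{\widehat{\mathsf M}_{t-1}}\bigr),\qquad i=1,2 .
\]
For small $\kappa$, the inequality with $i=1$ implies $\norm{\widehat{\mathsf M}_{t-1}}\lesssim Q$.

Now write $\bar O_2-\bar O_1=\sum_{s=t}^{t+2N-1}\varphi_s\mathsf G_s$. The coefficients are deterministic, satisfy $|\varphi_s|\lesssim b$, and satisfy $\varphi_s\gtrsim b$ on the first half of $\mathcal J_2$. Subtracting the two expressions inside the norms above cancels $\widehat{\mathsf M}_{t-1}$. Since $\norm{\sum_s\varphi_sE_s}\lesssim bN\Omega$, we obtain
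\begin{equation}\label{eq:final}
\norm{\mathsf N+\mathsf X}\lesssim\kappa Q,\qquad\text{where }\ \mathsf N:=\sum_s\varphi_s\Xi_s,\quad\mathsf X:=\frac2\alpha\Bigl(\frac1{s_1}+\frac1{s_2}\Bigr)W_t^\star .
\end{equation}

Here $\mathsf X$ is deterministic with $\norm{\mathsf X}\gtrsim h/(\alpha N)$, and $\E\norm{\mathsf N}^2\gtrsim(bNh)^2$. The $\Xi_s$ are independent, symmetric and of constant norm, so $\E\norm{\mathsf N}^4\le3(\E\norm{\mathsf N}^2)^2$. By the Paley--Zygmund inequality and symmetry, with probability at least $1/24$ we have both $\norm{\mathsf N}^2\ge\frac12\E\norm{\mathsf N}^2$ and $\ip{\mathsf N}{\mathsf X}\ge0$. In that case $\norm{\mathsf N+\mathsf X}\gtrsim Q$. As $0.99+1/24>1$, this contradicts \eqref{eq:final} for small $\kappa$.
\end{proof}

\end{document}
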